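# Guaranteed Classification at Fast Rates via Regularized Similarity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity function learnt from data is useful only if the classifier built on it generalizes. Guo and Ying proved that, for regularized bilinear similarity learning, the hinge risk of this classifier exceeds the empirical error of the similarity by a remainder of order $B/\sqrt m$. Here $m$ is the sample size and $B$ is the normalized inverse of the regularization parameter. In this paper we show that, for the same algorithm with the Frobenius norm, the trace norm, or any Schatten $p$-norm with $1\le p\le 3$, the remainder has order $B^2/m+\sqrt{B/m}$. The bound adapts to the norm and the empirical error of the learnt matrix. When a similarity of zero error exists, it gives the rate $1/m$ with no logarithmic factor. We prove matching lower bounds. For general matrix norms we sharpen the Rademacher bound, and we show that for the sparse $L^1$-norm its complexity term cannot be improved further.

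## 1 Introduction

Nearest neighbour rules, kernel machines and landmark classifiers see their data only through a function that compares pairs of examples. A suitable comparison is seldom known in advance, so it is often learnt. One-stage methods learn it jointly with the classifier. Two-stage methods first fit a similarity and then train a classifier on it, which raises the question of whether success in the first stage carries over to the second.

Balcan, Blum and Srebro [2] identified a property of a fixed similarity that ensures the existence of a good linear separator. Bellet, Habrard and Sebban [4] learnt a bilinear similarity by optimizing this property. Guo and Ying [9] then obtained a guarantee for the whole procedure, with an arbitrary matrix norm as the penalty and one sample shared by both stages. Their proof controls the classifiers generated by all matrices in a ball of radius $1/\lambda$. The resulting rate is $1/(\lambda\sqrt m)$, even if the training error is zero.

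In this paper we analyse the matrix that the algorithm actually returns. For the Frobenius and trace norms this matrix has rank at most two, and it depends on each example through a monotone relation. We use these facts to replace the complexity term of [9] by its square, and to reduce the confidence term as well. The algorithm is unchanged, and there is no assumption on the noise. We also show that no such improvement can hold for all matrix norms.

Section 2 recalls the formulation and states the main results with examples. Section 3 discusses related work. Section 4 proves a generalization inequality for monotone learning rules, and Section 5 applies it to the two-stage classifier. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Regularization Formulation and Main Results

Write $\mathbb N_m=\{1,\dots,m\}$, and let $|\cdot|$ denote the Euclidean norm. The letters $C,c$ denote positive absolute constants whose values may change. The sample $\mathbf z=\{(x_i,y_i):i\in\mathbb N_m\}$ is drawn independently from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subset\mathbb R^d$ is bounded.

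For a symmetric matrix $A$, put $K_A(x,x')=x^TAx'$. Its empirical and true errors at margin $r>0$ are
$$
\mathcal E_{\mathbf z}(A)=\frac1m\sum_{i}\Big(1-\frac1{mr}\sum_{j}y_iy_jK_A(x_i,x_j)\Big)_+,\qquad
\mathcal E(A)=\mathbb E_{(x,y)}\Big(1-\frac1r\,\mathbb E_{(x',y')}\,yy'K_A(x,x')\Big)_+ .
$$
For a real function $f$, let
$$
\mathscr E_{\mathbf z}(f)=\frac1m\sum_i(1-y_if(x_i))_+,\qquad \mathscr E(f)=\mathbb E(1-yf(x))_+,\qquad \operatorname{err}(f)=\Pr\{yf(x)\le0\}.
$$
Given a matrix norm $\|\cdot\|$ and $\lambda>0$, the two stages of [9] are
$$
A_{\mathbf z}\in\arg\min\big\{\mathcal E_{\mathbf z}(A)+\lambda\|A\|:\ A=A^T\big\},\tag{1}
$$
$$
f_{\mathbf z}\in\arg\min\Big\{\mathscr E_{\mathbf z}(f):\ f=\sum_j\alpha_jK_{A_{\mathbf z}}(x_j,\cdot),\ \ \sum_j|\alpha_j|\le1/r\Big\}.\tag{2}
$$
Ties may be broken by any measurable rule. As observed in [9], the choice $\alpha_j=y_j/(mr)$ gives
$$
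\mathscr E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(A_{\mathbf z}).\tag{3}
$$

Let $\|\cdot\|_*$ be the dual norm and let $\sigma_i$ be independent uniform signs. For $0<\delta<1$ define
$$
X_*=\sup_{x,x'\in\mathcal X}\|x'x^T\|_*,\quad
\mathcal R_m=\mathbb E\sup_{x\in\mathcal X}\Big\|\frac1m\sum_i\sigma_iy_ix_ix^T\Big\|_*,\quad
B=\frac{X_*}{\lambda r},\quad t=\log\frac e\delta .
$$
The main theorem of Guo and Ying [9, Theorem 2] states that, with probability at least $1-\delta$,
$$
\mathscr E(f_{\mathbf z})\le\mathcal E_{\mathbf z}(A_{\mathbf z})+\frac{4B\mathcal R_m}{X_*}+2B\sqrt{\frac{2\log(1/\delta)}m}.\tag{4}
$$
For the Frobenius and trace norms they show that $\mathcal R_m\le X_*/\sqrt m$, and that this order is sharp.

If $B<1$ then $A_{\mathbf z}=0$, so we assume $B\ge1$. Our bounds involve two fixed numbers $W\ge1$ and $0\le\varepsilon\le1$, through the condition
$$
X_*\|A_{\mathbf z}\|/r\le W\qquad\text{and}\qquad\mathcal E_{\mathbf z}(A_{\mathbf z})\le\varepsilon.\tag{5}
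$$
Comparison with $A=0$ shows that **(5) always holds with $W=B$ and $\varepsilon=1$**.

The Schatten $p$-norm of a matrix is the $\ell^p$-norm of its singular values. The cases $p=1$ and $p=2$ are the trace and Frobenius norms. Our main result is the following.

**Theorem 1.** *Let $\|\cdot\|$ be a Schatten $p$-norm with $1\le p\le3$. Each of the following statements holds with probability at least $1-\delta$.*

*(a) If (5) holds, then*
$$
\mathscr E(f_{\mathbf z})\le\mathcal E_{\mathbf z}(A_{\mathbf z})+C\left(\frac{W(W+B\varepsilon)}m+\sqrt{\frac{W\varepsilon t}m}+\frac{Wt}m\right).\tag{6}
$$

*(b) If (5) holds, then*
$$
\operatorname{err}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(A_{\mathbf z})+C\left(\frac{W(W+B\varepsilon)}m+\sqrt{\frac{\varepsilon(t+\log 2W)}m}+\frac tm\right).\tag{7}
$$

For general norms, standard localization gives the same confidence terms as in (6), with a Rademacher complexity term.

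**Theorem 2.** *For any matrix norm, with probability at least $1-\delta$, condition (5) implies*
$$
\mathscr E(f_{\mathbf z})\le\mathcal E_{\mathbf z}(A_{\mathbf z})+C\left(\frac{W\mathcal R_m}{X_*}+\sqrt{\frac{W\varepsilon t}m}+\frac{Wt}m\right).\tag{8}
$$

Both theorems are proved in Section 5. To state the lower bounds, say that a remainder $\Gamma$ *occurs with probability $\pi$* if the following is true for some distribution with $X_*=r=1$ and $\lambda=1/B$. With probability at least $\pi$, every solution of (1) satisfies (5), and every corresponding solution of (2) satisfies $\mathscr E(f_{\mathbf z})\ge\mathcal E_{\mathbf z}(A_{\mathbf z})+\Gamma$.

**Theorem 3.** *Let $1000\le W\le B$.*

*(a) Let $d=1$, $\|A\|=|A|$ and $1\le t\le m/W$. For every $\varepsilon\in[0,1]$, the remainder $c(\sqrt{W\varepsilon t/m}+Wt/m)$ occurs with probability $ce^{-t}$.*

*(b) Take any norm of Theorem 1 and $d=m^3+1$. Suppose that either $W/B\le\varepsilon\le 1$ and $m\ge B^2\varepsilon$, or $\varepsilon=0$ and $W^2\le m\le WB/3600$. Then the remainder $cW(W+B\varepsilon)/m$ occurs with probability $c$.*

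*(c) Take the $L^1$-norm $\|A\|=\sum_{k,l}|A_{kl}|$, and let $\varepsilon=1$, $m\ge C$ and $m^4<d\le e^{m/W^2}$. Then the remainder $cW\sqrt{(\log d)/m}$ occurs with probability $c$.*

The proof is in Section 6. We illustrate the results with three examples.

**Example 1.** Take the Frobenius or trace norm, with $W=B$ and $\varepsilon=1$. For every distribution, with probability at least $1-\delta$,
$$
\mathscr E(f_{\mathbf z})\le\mathcal E_{\mathbf z}(A_{\mathbf z})+C\left(\frac{B^2}m+\sqrt{\frac{Bt}m}+\frac{Bt}m\right).
$$
A remainder $\alpha\le1$ is therefore reached with $O(B^2/\alpha+Bt/\alpha^2)$ examples, whereas (4) requires order $B^2t/\alpha^2$. By Theorem 3, the new bound has the optimal order for $B\ge1000$ and $m\ge\max\{B^2,Bt\}$.

**Example 2.** Take any norm of Theorem 1. Suppose that $\mathcal E(A^*)=0$ for some $A^*$, and put $W_*=X_*\|A^*\|/r$. If $m\ge8W_*t$ and $0<\lambda\le X_*/(rm)$, then with probability at least $1-\delta$,
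$$
\mathscr E(f_{\mathbf z})\le C\,\frac{W_*^2+W_*t}m,\qquad \operatorname{err}(f_{\mathbf z})\le C\,\frac{W_*^2+t}m .
$$
No choice of $\lambda$ makes (4) decay faster than $m^{-1/2}$.

**Example 3.** For the $L^1$-norm, [9, Example 1] gives $\mathcal R_m\le2X_*\sqrt{e\log(d+1)/m}$. Thus Theorem 3(c) matches the complexity term in (8). In particular, Theorem 1 does not extend to all matrix norms, even if a factor $\log d$ is inserted in its first term.

## 3 Related Work

The theory of good similarities in [2] concerns a similarity fixed before the data are seen. Bellet et al. [4] studied a learnt similarity with a squared Frobenius penalty by uniform stability, and Nicolae et al. [17] used algorithmic robustness. These bounds, like (4), decay no faster than $m^{-1/2}$.

Stability bounds have since been sharpened by Bousquet, Klochkov and Zhivotovskiy [6] and by Nguyen-Cung and Nguyen [16]. For a $\gamma$-uniformly stable algorithm with loss bounded by $M$, the gap is now known to be $O(\gamma t+M\sqrt{t/m})$. Neither (1) nor (2) is strongly convex, so the usual stability estimate [5] is unavailable. Even granting $\gamma\asymp B^2/m$, the term $M\sqrt{t/m}$ would have the same order as the remainder in (4). The fast rates of Srebro, Sridharan and Tewari [19] require a smooth loss and do not cover the hinge risk.

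For misclassification, the sharp uniform margin bound is due to Larsen and Schalburg [13]. For separators of normalized norm $W$ and zero training loss, it gives $(W^2\log(em/W^2)+t)/m$. The logarithm is necessary for a bound that covers all such separators [8]. Inequality (7) removes it for $f_{\mathbf z}$. When the training error is of constant order and $W=B$, the complexity term of the uniform bound is $B/\sqrt m$, whereas that of (7) is $B^2/m+\sqrt{(\log 2B)/m}$. The leading terms differ: [13] uses the empirical margin error, and we use the hinge error of (4).

The closest algorithm-specific result is that of Hanneke and Kontorovich [10]. By an entropy induction, they prove the misclassification bound $O((W^2+t)/m)$ for the exact homogeneous hard-margin SVM. Example 2 attains the same order for a different classifier. Theorem 1 does not follow from their result: $f_{\mathbf z}$ is an arbitrary solution of a linear program over learnt features, the data need not be separable, and we also control the hinge risk.

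Several ideas in our proof have earlier sources. That dual variables control the *expected* gap of a kernel machine is the basis of leave-one-out analysis; see Zhang [20]. Lemma 1 below uses a form of Marton's coupling [14]. Reducing covariance by conditioning, at a cost in entropy, appears in Raghavendra and Tan [18] and Eldan [7]. Combining information bounds across scales appears in Asadi, Abbe and Verdú [1]. Our contribution is the potential argument of Lemma 2 and its application to the two-stage procedure.

## 4 Generalization Bounds for Monotone Learning Rules

This section proves a deterministic inequality for a double sample. Fix vectors $s_i^+,s_i^-$ ($i\in\mathbb N_m$) in the unit ball of $\mathbb R^d$ and a $1$-Lipschitz loss $\psi:\mathbb R\to[0,M]$. A sign vector $\sigma$ selects $s_i^{\sigma_i}$ for training and $s_i^{-\sigma_i}$ for testing.

Let $\Omega\subset\{-1,1\}^m$ be nonempty. We are given three kinds of maps on $\Omega$: a predictor $u$ with values in $\mathbb R^d$, an auxiliary vector $v$ with values in a Euclidean space, and weights $\beta_i\ge0$. Put
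$$
g_i=\psi(\langle u,s_i^-\rangle)-\psi(\langle u,s_i^+\rangle),
$$
so that $\sum_i\sigma_ig_i$ is the test loss minus the training loss. For $S\subset\Omega$, let $\mathbb E_S$ denote the uniform average over $S$, and write $\operatorname{Var}_Sv=\mathbb E_S|v-\mathbb E_Sv|^2$.

**Definition 1.** A set $S\subset\Omega$ is *$\eta$-monotone* if there are a linear map $\mathcal L$ of norm at most one and vector-valued maps $h_i$ on $S$ such that, on $S$,
$$
|u-\mathcal Lv|\le\eta,\qquad\Big|v-\sum_ih_i\Big|\le\eta,\qquad|h_i|\le\beta_i,
$$
and
$$
\langle h_i(\sigma)-h_i(\sigma'),\,v(\sigma)-v(\sigma')\rangle\le0\quad\text{for all }\sigma,\sigma'\in S\text{ with }\sigma_i=\sigma'_i.\tag{9}
$$

This property passes to subsets. It implies
$$
\sqrt{\operatorname{Var}_Su}\le\sqrt{\operatorname{Var}_Sv}+\eta.\tag{10}
$$

**Theorem 4.** *Let $T\ge1$ and $|\Omega|\ge2^me^{-T}$. Suppose that for each integer $l\ge0$ the set $\Omega$ has a partition into at most $e^{T(l+1)}$ sets that are $M2^{-l}$-monotone. Suppose also that $\sum_i\beta_i\le D$ and $\sum_{i,\pm}\psi(\langle u,s_i^\pm\rangle)\le N$ on $\Omega$. Then*
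$$
\mathbb E_\Omega\sum_i\sigma_ig_i\le C\big(D+\sqrt{MNT}\big).
$$

The proof reveals the signs in blocks and charges each block to the decrease of a potential. We first estimate the contribution of one block.

Let $\sigma$ be uniform on $S$ and let $I\subset\mathbb N_m$. With $H$ denoting Shannon entropy in natural units, put
$$
\mathrm{KL}(I)=|I|\log2-H(\sigma_I),\qquad b_i=\mathbb E_S[\sigma_i\mid\sigma_j,\ j\in I,\ j<i]\quad(i\in I).
$$
Jensen's inequality, Pinsker's inequality and the chain rule give
$$
\sum_{i\in I}(\mathbb E_S\sigma_i)^2\le\sum_{i\in I}\mathbb E_Sb_i^2\le2\,\mathrm{KL}(I).\tag{11}
$$
Given $\theta>0$ and real numbers $\gamma_i$, define
$$
\operatorname{cost}(I)=\mathbb E_S\sum_{i\in I}\big[\sigma_i(g_i-\gamma_i)-\theta(g_i-\gamma_i)^2\big].
$$

**Lemma 1.** $\operatorname{cost}(I)\le2\sqrt{|I|\operatorname{Var}_Su}+2\,\mathrm{KL}(I)/\theta$.

*Proof.* Given $\sigma$, form $\tilde\sigma_I$ by independently flipping each sign with $\sigma_ib_i>0$ with probability $|b_i|/(1+|b_i|)$. Given the earlier pairs $(\sigma_j,\tilde\sigma_j)$, the sign $\tilde\sigma_i$ is uniform. Hence $\tilde\sigma_I$ is uniform on its cube.

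Moreover, $|\mathbb E[\sigma_i-\tilde\sigma_i\mid\sigma]|\le2|b_i|$. Using $2|b_ix|\le\theta x^2+b_i^2/\theta$ and (11), we obtain
$$
\operatorname{cost}(I)\le\mathbb E\sum_{i\in I}\tilde\sigma_ig_i+2\,\mathrm{KL}(I)/\theta .
$$
For $a>0$, the contraction inequality (Lemma 4 in the Appendix) gives
$$
\begin{aligned}
\mathbb E\sum_{i\in I}\tilde\sigma_i\psi(\langle u,s_i^-\rangle)-a\operatorname{Var}_Su
&\le\mathbb E\sup_x\Big[\sum_{i\in I}\tilde\sigma_i\psi(\langle\mathbb E_Su+x,s_i^-\rangle)-a|x|^2\Big]\\
&\le\mathbb E\sup_x\Big[\sum_{i\in I}\tilde\sigma_i\langle x,s_i^-\rangle-a|x|^2\Big]\le\frac{|I|}{4a}.
\end{aligned}
$$
Optimize over $a$, and treat the terms with $s_i^+$ in the same way. ∎

A *state* is a pair $(S,U)$, where $\emptyset\ne S\subset\Omega$, $U\subset\mathbb N_m$, and $\sigma_i$ is constant on $S$ for every $i\notin U$. For a state write $V=\operatorname{Var}_Sv$ and $\bar\beta_i=\mathbb E_S\beta_i$. Note that $\mathrm{KL}(U)=|U|\log2-\log|S|$.

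Let $\phi(x)=x-\frac45x^{5/4}$ on $[0,1]$ and $\phi(x)=\frac15$ for $x\ge1$. This function is concave and continuously differentiable, and $0\le\phi(x)\le x$. Our potential is
$$
\Phi_\theta(S,U)=\frac{\mathrm{KL}(U)}\theta+\sum_{i\in U}\bar\beta_i+\inf_{a>0}\Big\{\frac Va+\sum_{i\in U}a\,\phi(\bar\beta_i/a)\Big\}.\tag{12}
$$
It satisfies $0\le\Phi_\theta\le\mathrm{KL}(U)/\theta+2\sum_{i\in U}\bar\beta_i$.

A *step* consists of a set $I\subset U$ and a partition of $S$ on whose cells $\sigma_I$ is constant. It leads to the random state $(S',U\setminus I)$, where $S'$ is the cell containing $\sigma$. The step is *proper* if $I\ne\emptyset$ or there are at least two cells. Its *drop* is $\Phi_\theta(S,U)-\mathbb E_S\Phi_\theta(S',U\setminus I)$.

Put $\Delta=V-\mathbb E_S\operatorname{Var}_{S'}v=\operatorname{Var}_S(\mathbb E_{S'}v)$. Since $\phi$ is concave and nonnegative, the expression in braces in (12) decreases on average by at least $\Delta/a$ for each fixed $a$. Therefore
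$$
\text{drop}\ \ge\ \frac{|I|\log2-H(S')}\theta+\sum_{i\in I}\bar\beta_i+\frac\Delta a\tag{13}
$$
whenever $a$ attains the infimum in (12). Without its last term, (13) holds in all cases.

**Lemma 2.** *There is an absolute constant $C_0\ge2$ with the following property. Let $(S,U)$ be a state such that $S$ is $\eta$-monotone and $V>4\eta^2$. For any $\theta>0$ and any numbers $\gamma_i$, there is a proper step with $\operatorname{cost}(I)\le C_0\cdot\mathrm{drop}$.*

*Proof.* Write $\mathbb E=\mathbb E_S$ and $\bar v=\mathbb Ev$. Averaging (9) shows that $h_i$ and $v$ have nonpositive scalar covariance given $\sigma_i$. Hence
$$
V\le\eta\sqrt V+\sum_i\mathbb E\langle v-\bar v,h_i\rangle\le\frac V2+\sum_{i\in U}\mathbb E\big\langle\mathbb E[v\mid\sigma_i]-\bar v,\,h_i\big\rangle.\tag{14}
$$
In particular, $\bar\beta_i>0$ for some $i\in U$.

The expression in braces in (12) tends to infinity as $a\to0$. For large $a$ it equals $\sum_U\bar\beta_i+V/a-\frac45a^{-1/4}\sum_U\bar\beta_i^{5/4}$, which is eventually below its limit at infinity. So the infimum is attained at some $a$. Differentiation at that point gives
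$$
\sum_{i\in U}\min\{1,(\bar\beta_i/a)^{5/4}\}=5n_0,\qquad\text{where } n_0=V/a^2.\tag{15}
$$

**Case 1: $|\mathbb E\sigma_i|>1/2$ for some $i\in U$.** Take $I=\{i\}$ and partition by $\sigma_i$. The cost is at most $1/(4\theta)$. By (11) and (13), the drop is at least $1/(8\theta)$.

**Case 2: $\varsigma^2:=\operatorname{Var}_S\langle v,o\rangle>4a/\theta$ for some unit vector $o$.** Take $I=\emptyset$ and partition by the integer $Z$ nearest to $\langle v-\bar v,o\rangle/\varsigma$. Then $\mathbb E|Z|\le3/2$. Comparison with the distribution $2^{-|n|}/3$ on the integers gives $H(Z)\le\log3+\frac32\log2<3$.

The variance of $\langle v,o\rangle$ in each cell is at most $\varsigma^2/4$, so $\Delta\ge3\varsigma^2/4>3a/\theta$. Thus the step is proper, its drop is nonnegative, and its cost is zero.

**Case 3: neither of the above.** Put $\omega_i=|\mathbb E\,\sigma_i(v-\bar v)|$ for $i\in U$. Both values of $\sigma_i$ have probability at least $1/4$, so $|\mathbb E[v\mid\sigma_i]-\bar v|\le2\omega_i$. By (14),
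$$
V\le4\sum_{i\in U}\bar\beta_i\omega_i.\tag{16}
$$
For nonempty $I\subset U$, consider the step that partitions by $\sigma_I$. With $v_I=\mathbb E[v\mid\sigma_I]-\bar v$, its drop is at least
$$
Q(I)=\frac{\mathrm{KL}(I)}\theta+\sum_{i\in I}\bar\beta_i+\frac{\mathbb E|v_I|^2}a .
$$
Choose unit vectors $o_i$ with $\omega_i=\mathbb E\,\sigma_i\langle v-\bar v,o_i\rangle$. The variables $\sigma_i-b_i$ are martingale differences of variance at most one. Since Case 2 fails, $\mathbb E\langle v_I,o_i\rangle^2\le4a/\theta$. The Cauchy–Schwarz inequality and (11) now give
$$
\begin{aligned}
\sum_{i\in I}\omega_i&=\mathbb E\Big\langle v_I,\sum_{i\in I}(\sigma_i-b_i)o_i\Big\rangle+\mathbb E\sum_{i\in I}b_i\langle v_I,o_i\rangle\\
&\le\sqrt{|I|\,\mathbb E|v_I|^2}+\sqrt{8a|I|\,\mathrm{KL}(I)/\theta}\ \le\ 3\sqrt{a|I|Q(I)}.
\end{aligned}\tag{17}
$$

Let $c_0=10^{-5}$. We claim that $Q(I)>c_0\sqrt{V|I|}$ for some nonempty $I\subset U$. Suppose not. Let $\bar\beta_{(n)}$ and $\omega_{(n)}$ be the decreasing rearrangements of the two sequences indexed by $U$. Taking for $I$ the indices of the $n$ largest terms of each sequence, and using (17) for the second, we get
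$$
\bar\beta_{(n)}\le c_0\,a\,(n_0/n)^{1/2},\qquad\omega_{(n)}\le3\sqrt{c_0}\,a\,(n_0/n)^{1/4}.
$$
It follows that
$$
\sum_{n\le n_0}\bar\beta_{(n)}\omega_{(n)}\le3c_0^{3/2}a^2\sum_{n\le n_0}(n_0/n)^{3/4}\le12c_0^{3/2}V.
$$
For $n>n_0$ we have $\bar\beta_{(n)}\le a$. Also $\sum_{n>n_0}(n_0/n)^{5/4}\le5n_0$. Hölder's inequality and (15) therefore yield
$$
\sum_{n>n_0}\bar\beta_{(n)}\omega_{(n)}\le3\sqrt{c_0}\,a^2(5n_0)^{4/5}(5n_0)^{1/5}=15\sqrt{c_0}\,V.
$$
By the rearrangement inequality and (16), $V\le108\sqrt{c_0}\,V<V$. This contradiction proves the claim.

For the set $I$ supplied by the claim, Lemma 1 and (10) give
$$
\operatorname{cost}(I)\le3\sqrt{V|I|}+2\,\mathrm{KL}(I)/\theta\le(3/c_0+2)\,Q(I).
$$
So $C_0=3/c_0+2$ works in all three cases. ∎

**Proof of Theorem 4.** Fix $\theta>0$, and put $\theta_l=2^{l/2}\theta$ and $\eta_l=M2^{-l}$. Draw $\sigma$ uniformly from $\Omega$ and start from $(S_0,U_0)=(\Omega,\mathbb N_m)$.

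**Step 1: the revealing process.** Phase $l$ begins at $(S_l,U_l)$. Set $\gamma_{i,l}=\mathbb E_{S_l}g_i$, and intersect $S_l$ with the member of the $l$-th partition that contains $\sigma$. Then apply the steps of Lemma 2, with parameters $\theta_l$ and $\gamma_{i,l}$, until $V\le4\eta_l^2$. Each proper step lowers $|S|+|U|$, so the phase ends. Call its final state $(S_{l+1},U_{l+1})$.

At every moment $\sigma$ is conditionally uniform on the current set. By (10), $\operatorname{Var}_{S_{l+1}}u\le9\eta_l^2$. Since $\Omega$ is finite, there is a deterministic $L$ such that $u$ is constant on $S_L$, and hence $g_i=\gamma_{i,L}$. With $\gamma_{i,-1}=0$,
$$
\sum_i\sigma_ig_i=\sum_{l=0}^L\Big[\sum_{i\in U_l}\sigma_i(\gamma_{i,l}-\gamma_{i,l-1})+\sum_{i\in U_l\setminus U_{l+1}}\sigma_i(g_i-\gamma_{i,l})\Big].\tag{18}
$$

**Step 2: the variances.** Let $G_l=\mathbb E\sum_i(g_i-\gamma_{i,l})^2$. Then $G_0\le G_{-1}\le MN$. For two values $u,u'$ of the predictor and $|s|\le1$,
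$$
\big(\psi(\langle u,s\rangle)-\psi(\langle u',s\rangle)\big)^2\le|u-u'|\,\big(\psi(\langle u,s\rangle)+\psi(\langle u',s\rangle)\big).
$$
Applying this to two independent points of $S_{l+1}$ gives $G_{l+1}\le2N\,\mathbb E|u-u'|\le9N\eta_l$. Thus $G_l\le18\cdot2^{-l}MN$ for all $l\ge-1$.

**Step 3: summation.** Let $k_l$ be the expectation of $|U_l|\log 2-\log|S_l|$, and let $F_l=\mathbb E\,\Phi_{\theta_{l-1}}(S_l,U_l)$. By (11) and Jensen's inequality, the first inner sum in (18) has expectation at most
$$
\theta_lG_{l-1}+\frac{k_l}{2\theta_l}.
$$
Replacing $\theta_{l-1}$ by $\theta_l$ lowers the expected potential by $(\sqrt2-1)k_l/\theta_l$. By (13), the intersection at the start of the phase raises it by at most $T(l+1)/\theta_l$. Summing Lemma 2 over the steps of the phase, we bound the expectation of the second inner sum by
$$
\theta_lG_l+C_0\Big(F_l-F_{l+1}-\frac{(\sqrt2-1)k_l}{\theta_l}+\frac{T(l+1)}{\theta_l}\Big).
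$$
The terms containing $k_l$ have a nonpositive sum. Summing over $l$ and using $F_0\le\sqrt2\,T/\theta+2D$, we obtain
$$
\mathbb E\sum_i\sigma_ig_i\le C(D+T/\theta+\theta MN).
$$
Optimizing over $\theta$ completes the proof. ∎

## 5 Guaranteed Classification Via Low-Rank Similarity

Replacing $x$ by $x/\sqrt{X_*}$ and $A$ by $X_*A/r$, we assume from now on that $X_*=r=1$ and $\lambda=1/B$. Put $s_i=y_ix_i$ and $\mu=\frac1m\sum_is_i$. Then
$$
\mathcal E_{\mathbf z}(A)=\frac1m\sum_i(1-\langle A\mu,s_i\rangle)_+ .
$$
For Schatten norms $X_*=\sup_{\mathcal X}|x|^2$. Hence $|s_i|\le1$, and $f_{\mathbf z}=\langle A_{\mathbf z}x,\cdot\rangle$ for some $x$ with $|x|\le1$.

The next lemma shows that the second stage searches a plane, and that it does so with bounded coefficients.

**Lemma 3.** *Let $A\ne0$ solve (1) for a Schatten $p$-norm with $1\le p\le3$. Put $w=A\mu$ and $P_{\mathbf z}=\|A\|+B\mathcal E_{\mathbf z}(A)$. There are numbers $\xi_i\in[0,1]$ with*
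$$
\xi_i=1\ \text{ if }\langle w,s_i\rangle<1,\qquad\xi_i=0\ \text{ if }\langle w,s_i\rangle>1,\tag{19}
$$
*such that the following hold for $\nu=\frac1m\sum_i\xi_is_i$, $\bar\nu=\nu/|\nu|$ and $\bar\mu=\mu/|\mu|$.*

*(a) $\lambda\le|\nu||\mu|\le2\lambda$, $\ \frac1m\sum_i\xi_i=\lambda P_{\mathbf z}$, and $|\mu|^2\ge1/P_{\mathbf z}$.*

*(b) $w=|\mu|(\tau\bar\nu+\tau'\bar\mu)$, where $\|A\|/2\le\tau\le\|A\|$ and $|\tau'|\le\tau$. If $\langle\nu,\mu\rangle>0$, then $\tau'\ge0$.*

*(c) If $|x|\le1$, then $Ax=\chi\,w/|\mu|+\chi'\bar\mu$, where $|\chi|\le3$ and $|\chi'|\le6\|A\|$.*

*Proof.* The subgradient condition for (1) supplies numbers satisfying (19) for which $G=\frac12(\nu\mu^T+\mu\nu^T)$ obeys
$$
\|G\|_*=\lambda,\qquad\operatorname{trace}(GA)=\lambda\|A\|.\tag{20}
$$
In particular, $\nu$ and $\mu$ are nonzero. The vectors $e_\pm=(\bar\nu\pm\bar\mu)/2$ are orthogonal, their squared lengths sum to one, and
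$$
G=|\nu||\mu|\,(e_+e_+^T-e_-e_-^T).
$$
This proves the first assertion of (a). By (19) and (20),
$$
\frac1m\sum_i\xi_i=\mathcal E_{\mathbf z}(A)+\langle w,\nu\rangle=\mathcal E_{\mathbf z}(A)+\lambda\|A\|=\lambda P_{\mathbf z}.
$$
Next, $1\le\mathcal E_{\mathbf z}(A)+\|A\||\mu|^2$, while $\mathcal E_{\mathbf z}(A)+\lambda\|A\|\le1$. So $B|\mu|^2\ge1$, and the first of these inequalities then gives $1\le P_{\mathbf z}|\mu|^2$.

Equation (20) is an equality case of Hölder's inequality. It forces
$$
A=a_+\frac{e_+e_+^T}{|e_+|^2}-a_-\frac{e_-e_-^T}{|e_-|^2},\qquad a_\pm\ge0,
$$
where a term is omitted, with $a_\pm=0$, if $e_\pm=0$. Indeed, for $p>1$ strict convexity of the norm makes $A$ a positive multiple of $\operatorname{sign}(G)|G|^{1/(p-1)}$, so $a_\pm$ is proportional to $|e_\pm|^{2/(p-1)}$. For $p=1$, an eigenvector of $A$ with positive or negative eigenvalue must be an eigenvector of $G$ with eigenvalue $\lambda$ or $-\lambda$, respectively. In this case $a_\pm=0$ unless $|e_\pm|\ge|e_\mp|$.

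Since $p\le3$, in both cases $a_\pm$ and $a_\pm/|e_\pm|$ attain their maxima at a vector $e_\pm$ of maximal length. That length is at least $1/\sqrt2$. With $\tau=(a_++a_-)/2$ and $\tau'=(a_+-a_-)/2$, we conclude that
$$
a_\pm\le3\tau|e_\pm|.\tag{21}
$$
Because $\bar\mu=e_+-e_-$, we have $A\bar\mu=a_+e_++a_-e_-=\tau\bar\nu+\tau'\bar\mu$. If $\langle\nu,\mu\rangle>0$, then $|e_+|>|e_-|$ and so $\tau'\ge0$. This proves (b).

By (21), $Ax$ is a combination of $e_+$ and $e_-$ with coefficients of size at most $3\tau$. It is therefore such a combination of $\bar\nu$ and $\bar\mu$ too. Substituting $\bar\nu=(w/|\mu|-\tau'\bar\mu)/\tau$ proves (c). ∎

**Proof of Theorem 1.** Write $f_{\mathbf z}=\langle u,\cdot\rangle$. Under (5), $|u|\le W$. Let $\psi(x)=\min\{M,(1-x)_+\}$, with $M=2W$ for part (a) and $M=1$ for part (b). The first choice agrees with the hinge loss on $[-W,W]$. The second lies between the misclassification loss and the hinge loss. Put
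$$
P=W+B\varepsilon,\qquad t'=t+\log\frac{2W}M,\qquad
\Gamma=C_1\Big(\frac{WP}m+\sqrt{\frac{M\varepsilon t'}m}+\frac{Mt'}m\Big),
$$
where $C_1$ is a large absolute constant. By (3), it suffices to show that the event on which (5) holds and
$$
\operatorname{gap}:=\mathbb E_{(x,y)}\psi(\langle u,yx\rangle)-\frac1m\sum_i\psi(\langle u,s_i\rangle)>2\Gamma
$$
has probability at most $\delta$. The gap is at most $2W$, and it vanishes if $A_{\mathbf z}=0$. We may therefore assume $P<m$ and $A_{\mathbf z}\ne0$.

**Step 1: fixing the scale of $\mu$.** Changing one example changes $|\mu|$ by at most $2/m$. By McDiarmid's inequality, $|\mu|$ is within $2\sqrt{t/m}$ of its mean, except with probability $2e^{-2t}\le\delta/2$. Under (5), Lemma 3(a) also gives $|\mu|\ge m^{-1/2}$.

These conditions confine $|\mu|$ to a deterministic interval whose endpoints have ratio at most $1+4\sqrt t$. Cover it by at most $4t$ intervals $[\mu_0,2\mu_0)$, and fix one of them. Call a sample *admissible* if $A_{\mathbf z}\ne0$, condition (5) holds, and $\mu_0\le|\mu|<2\mu_0$. It remains to prove
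$$
\Pr\{\mathbf z\text{ is admissible and }\operatorname{gap}>2\Gamma\}\le\delta/(8t).\tag{22}
$$

**Step 2: symmetrization.** On the event in (22), the training loss is at most $\varepsilon$. The loss of a fresh example thus has variance at most $M(\varepsilon+\operatorname{gap})$. For large $C_1$, Chebyshev's inequality shows that, with probability at least $1/2$, the average loss on an independent sample of size $m$ exceeds the training loss by more than $\Gamma$.

Condition on a double sample and let uniform signs $\sigma$ select the training examples, as in Section 4. For $j\ge0$, let $\Omega_j$ consist of the $\sigma$ for which the selected sample is admissible and
$$
2^j\Gamma<\frac1m\sum_i\sigma_ig_i\le2^{j+1}\Gamma .
$$
We shall prove that
$$
|\Omega_j|<2^me^{-T_j},\qquad T_j=30\cdot2^jt'.\tag{23}
$$
The left side of (22) is then at most $2\sum_je^{-T_j}\le4e^{-30t}\le\delta/(8t)$.

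**Step 3: monotone pieces.** For each $\sigma\in\Omega_j$, choose the quantities in Lemma 3. Define the constants $\kappa=24WB\mu_0$ and $\kappa'=12W/\mu_0$, and put
$$
v=(v_1,v_2)=(6w/\mu_0,\ \kappa'\mu)\in\mathbb R^{2d},\qquad\beta_i=(\kappa\xi_i+2\kappa')/m .
$$
Admissibility and Lemma 3(a) give $|v_1|\le12W$, $|v_2|\le24W$, $|\kappa\nu|\le48W$, and
$$
\sum_i\beta_i\le24WP+48W\sqrt P\le72WP.
$$
Parts (b) and (c) of the lemma give
$$
v_1=\pi_1\kappa\nu+\pi_2v_2,\qquad u=\pi_3v_1+\pi_4v_2,
$$
with $\pi=\pi(\sigma)\in[0,1]\times[-\frac12,\frac12]^3$. For the first coordinate we used $6|\mu|\tau/(\mu_0|\nu|)\le12WB|\mu|\le\kappa$.

Given $\eta>0$, divide this parameter box into cubes of side at most $\eta/(72W)$, and partition $\Omega_j$ accordingly. On the piece belonging to a cube with centre $\pi^0$, set
$$
\mathcal Lv=\pi_3^0v_1+\pi_4^0v_2,\qquad
h_i=\frac1m\Big((\pi_1^0\kappa\xi_i+\pi_2^0\kappa')\,s_i^{\sigma_i},\ \ \kappa's_i^{\sigma_i}\Big).
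$$
The preceding bounds show that $|u-\mathcal Lv|\le\eta$, $|v-\sum_ih_i|\le\eta$ and $|h_i|\le\beta_i$. If $\sigma_i=\sigma_i'$, the left side of (9) equals
$$
\frac{6\pi_1^0\kappa}{m\mu_0}\,\big(\xi_i(\sigma)-\xi_i(\sigma')\big)\big\langle w(\sigma)-w(\sigma'),s_i^{\sigma_i}\big\rangle,
$$
which is nonpositive by (19). Each piece is therefore $\eta$-monotone. For $\eta=M2^{-l}$, the number of pieces is at most $\lceil72\cdot2^lW/M\rceil^4\le e^{30t'(l+1)}$.

**Step 4: conclusion.** Suppose that (23) fails. Then Theorem 4 applies to $\Omega_j$ with $T=T_j$, $D=72WP$ and $N=m(2\varepsilon+2^{j+1}\Gamma)$. Dividing its conclusion by $2^jm$ gives
$$
\Gamma\le C\Big(\frac{WP}m+\sqrt{\frac{M(\varepsilon+\Gamma)t'}m}\Big),
$$
with $C$ independent of $C_1$. This is false for large $C_1$, which proves (23).

Taking $M=2W$ gives (6). Taking $M=1$ and using $\log2W\le WP$ gives (7). ∎

**Proof of Theorem 2.** Let $\mathcal F$ consist of the functions $\langle Ax,\cdot\rangle$, where $A$ is symmetric, $\|A\|\le W$, and $x$ lies in the convex hull of $\mathcal X\cup-\mathcal X$. Under (5), $f_{\mathbf z}\in\mathcal F$. The hinge losses of $\mathcal F$ take values in $[0,2W]$. By duality and Lemma 4, their Rademacher average is at most $W\mathcal R_m$.

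Let $\Gamma$ be the remainder in (8), with a large constant. For each $j\ge0$, apply Lemma 5 to the losses of those $f\in\mathcal F$ with $\mathscr E(f)\le\varepsilon+2^{j+1}\Gamma$. Use the variance bound $2W(\varepsilon+2^{j+1}\Gamma)$ and the failure probability $e^{-2^jt}$. It gives $\mathscr E(f)-\mathscr E_{\mathbf z}(f)\le2^j\Gamma$ throughout this subclass. The failure probabilities sum to at most $\delta$.

If the gap of $f_{\mathbf z}$ lay in $(2^j\Gamma,2^{j+1}\Gamma]$, then by (3) and (5) this function would belong to the $j$-th subclass, which is a contradiction. So its gap is at most $\Gamma$, and (3) finishes the proof. ∎

**Proof of Example 2.** For $\mu\ne0$ and any vector $w$, there is a symmetric matrix $A$ with
$$
A\mu=w,\qquad\|A\|\le2|w|/|\mu|.\tag{24}
$$
Take $|w|/|\mu|$ times a symmetric isometry of $\operatorname{span}(w,\mu)$ that exchanges the two directions, and extend it by zero.

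Let $\mu_\rho=\mathbb E\,yx$ and $w^*=A^*\mu_\rho$. Then $\langle w^*,yx\rangle\ge1$ almost surely, so $W_*|\mu_\rho|^2\ge1$. Hoeffding's inequality in the direction of $\mu_\rho$ gives $|\mu|\ge|\mu_\rho|/2$, except with probability $e^{-m/(8W_*)}\le\delta/e$.

On this event, (24) provides a matrix of zero empirical error and norm at most $4W_*$. Hence (5) holds with $W=4W_*$ and $\varepsilon=4W_*/B\le4W_*/m$. Apply both parts of Theorem 1 with $\delta/4$ in place of $\delta$. ∎

## 6 Estimating the Remainder from Below

This section proves Theorem 3. We specify the law of $s=yx$, and take $y$ to be an independent uniform sign. Put $\ell=W/100\ge10$.

Each distribution has *easy* points of mass $1/2$, *gauge* points of mass at least $0.48$, and *rare* points of mass $q\le1/100$. The gauge points fix the size of the learnt matrix. Denote the three sample frequencies by $\hat p_1,\hat p_2,\hat q$. We always have $m\ge1000$. Given any value $\hat q\le q$, Hoeffding's inequality shows that $\hat p_1,\hat p_2\ge1/3$ with probability at least $0.9$. We work on the event
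$$
\hat q\le q,\qquad\hat p_1,\hat p_2\ge1/3.\tag{25}
$$
If $qm\ge1$, this event has probability at least $c$, by Lemma 6.

**Proof of Theorem 3(a).** Let the easy, gauge and rare points be $1$, $1/\ell$ and $-1$, with masses $1/2$, $1/2-q$ and $q\le1/W$. On (25), $\mu\ge1/4$.

As a function of $w=A\mu$, the objective in (1) is convex. Its left derivative at $\ell$ is at most $-1/(3\ell)+q+4/B<0$, and its right derivative is positive. Thus $w=\ell$, $|A_{\mathbf z}|\le4\ell\le W$, and $\mathcal E_{\mathbf z}(A_{\mathbf z})=(1+\ell)\hat q$.

The same calculation shows that the smallest hinge risk of a linear function is $(1+\ell)q$. The remainder is therefore at least $\ell(q-\hat q)$.

If $\varepsilon m\ge Wt$, take $q=\varepsilon/W$. By Lemma 6, $q-\hat q\ge\frac13\sqrt{qt/m}$ with probability at least $ce^{-t}$. If $\varepsilon m<Wt$, take $q=t/(2m)$. Then $\hat q=0$ with probability at least $e^{-t}$. In both cases (5) holds, and the remainder is at least a constant times the larger of $\sqrt{W\varepsilon t/m}$ and $Wt/m$. ∎

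**Proof of Theorem 3(b).** Let $e_0,\dots,e_{d-1}$ be the standard basis. The easy and gauge points are $e_0$ and $e_0/\ell$, with masses $1/2$ and $1/2-q$. A rare point is uniform on $\{\pm e_k:k\ge1\}$. By symmetry, every linear function has hinge risk at least $q$.

Take $q=\varepsilon/100$ in the first regime and $q=W^2/(100m)$ in the second. In both, $qm\ge1$. With probability at least $c$, (25) holds and the rare sample points lie on distinct axes. We work on this event.

Here $|\mu|\ge\langle\mu,e_0\rangle\ge1/3$. A small positive multiple of $e_0e_0^T$ has objective below one, so $A_{\mathbf z}\ne0$ and Lemma 3 applies. It gives $\lambda\le|\nu|\le6\lambda$. All inner products between sample points are nonnegative, so $\langle\nu,\mu\rangle\ge|\nu|^2>0$ and $\tau'\ge0$.

If $\langle w,e_0\rangle<\ell$, then (19) gives $|\nu|\ge1/(3\ell)>6\lambda$, which is impossible. Hence the easy and gauge points have zero loss, and $\tau\ge\ell/2$. A rare sample point with positive loss has $\xi_i=1$, so Lemma 3(b) gives
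$$
\langle w,s_i\rangle\ge\frac{|\mu|\tau}{m|\nu|}\ge\frac{WB}{3600m}.
$$
With $\gamma=\min\{1,WB/(3600m)\}$, it follows that $\mathcal E_{\mathbf z}(A_{\mathbf z})\le q(1-\gamma)\le\varepsilon$. The remainder is at least $q\gamma$. In the first regime, $WB\le B^2\varepsilon\le m$ and $q\gamma\ge cWB\varepsilon/m$. In the second, $\gamma=1$ and $q\gamma=W^2/(100m)$. Both have the required order.

It remains to check that $\|A_{\mathbf z}\|\le W$. In the first regime, the component of $\nu$ orthogonal to $e_0$ has length at most $\sqrt{q/m}\le\lambda/10$. Thus $\langle\bar\nu,e_0\rangle\ge0.99$, and some easy or gauge point has $\xi_i>0$. By (19) and Lemma 3(b),
$$
\ell\ge\langle w,e_0\rangle\ge0.99|\mu|\tau\ge\|A_{\mathbf z}\|/7.
$$
In the second regime, add all rare sample points to $\ell e_0$. The resulting vector has zero training loss and length at most $0.11W$. By (24) and the optimality of $A_{\mathbf z}$, we have $\|A_{\mathbf z}\|\le0.66W$. ∎

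**Proof of Theorem 3(c).** Put $n=d-1$ and
$$
g=\frac{e_1+\dots+e_n}\ell,\qquad a=\frac13\sqrt{\frac{\log n}m},\qquad\gamma=\frac{\ell a}{40}\le1.
$$
The easy, gauge and rare points are $e_0+g$, $g$ and $-g$, with masses $0.5$, $0.48$ and $q=0.01$. With the remaining probability $0.01$, draw the *noisy* point $(1-\gamma)g+\zeta/20$. Here $\zeta$ has independent uniform signs in coordinates $1,\dots,n$ and zero in coordinate $0$. These points give $X_*=1$.

For $f=\langle w,\cdot\rangle$ and $x=\langle w,g\rangle$, Jensen's inequality gives
$$
\mathscr E(f)\ge0.48(1-x)_++0.01(1+x)_++0.01(1-(1-\gamma)x)_+\ge0.02+0.01\gamma,\tag{26}
$$
since the middle expression is minimized at $x=1$.

Generate sign vectors $\zeta_1,\dots,\zeta_m$ independently of the types of the examples. Let $J$ be the set of coordinates in which their average is at least $a$. Lemma 6, with success probability $1/2$ and $t=\frac12\log n$, shows that the coordinates belong to $J$ independently, each with probability at least $c/\sqrt n$. Thus $|J|\ge cm^2$ with probability tending to one as $m\to\infty$.

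Given $J$, different coordinates remain independent. By exchangeability, each entry of $\zeta_i$ indexed by $J$ has conditional mean at least $a$. Put $v=|J|^{-1}\sum_{k\in J}e_k$. Hoeffding's inequality gives
$$
\langle v,\zeta_i\rangle\ge a/2\quad\text{for all }i,\tag{27}
$$
except with conditional probability $me^{-|J|a^2/8}\le me^{-cm}$. For $m\ge C$, (25) and (27) therefore hold together with probability at least $c$.

On this event, coordinate $0$ of $\mu$ equals $\hat p_1$, and the others have size at most $1/\ell+1/20\le\hat p_1/2$. So every entry of $\frac12(g\mu^T+\mu g^T)$ has size at most $\hat p_1/(2\ell)$. For symmetric $A$ and $x=\langle A\mu,g\rangle$, we deduce that
$$
\|A\|\ge2\ell|x|/\hat p_1,\qquad\mathcal E_{\mathbf z}(A)\ge\hat p_2(1-x)_++\hat q(1+x)_+.\tag{28}
$$
Since $2\lambda\ell/\hat p_1\le0.06$, the resulting lower bound on the objective has its unique minimum at $x=1$.

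The matrix $A=(\ell/\hat p_1)(e_0v^T+ve_0^T)$ attains this minimum. Indeed, its norm is $2\ell/\hat p_1$, and
$$
A\mu=\ell v+\frac{\ell\langle v,\mu\rangle}{\hat p_1}\,e_0 .
$$
By (27), $\ell\langle v,s_i\rangle\ge1$ at every point that is not rare, and this quantity equals $-1$ at the rare points. Hence $\langle v,\mu\rangle\ge0$ and $\mathcal E_{\mathbf z}(A)=2\hat q$.

Every minimizer must therefore have $x=1$ and equality in both parts of (28). Thus $\|A_{\mathbf z}\|\le6\ell\le W$ and $\mathcal E_{\mathbf z}(A_{\mathbf z})\le0.02$. By (26), the remainder is at least $0.01\gamma\ge cW\sqrt{(\log d)/m}$. ∎

## 7 Conclusion

We studied how well the empirical error of a learnt bilinear similarity controls the risk of the classifier built from it. For the Frobenius and trace norms, and for all Schatten norms with $1\le p\le3$, the worst-case remainder at fixed confidence is of order $B^2/m+\sqrt{B/m}$ when $B$ is large and $m\ge B^2$. A similarity of zero error yields the rate $1/m$. For the $L^1$-norm, the Rademacher term is necessary.

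Several questions remain. The absolute constants in Theorem 1 are large, and we have not tried to optimize them. We do not know whether the term $\log2W$ in (7) is needed. For the mixed $(2,1)$-norm and for Schatten norms with $p>3$, our results give only Theorem 2, and the exact rate is open.

## Appendix

We collect the known facts used above, apart from the standard inequalities of Hoeffding and McDiarmid. The first is the contraction principle of Ledoux and Talagrand [12], in the form with an offset given by Meir and Zhang [15].

**Lemma 4.** *Let $\varphi_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and let $F_0,F_1,\dots,F_n$ be real functions on a set. For independent uniform signs $\sigma_i$,*
$$
\mathbb E\sup_x\Big[F_0(x)+\sum_{i=1}^n\sigma_i\varphi_i(F_i(x))\Big]\le\mathbb E\sup_x\Big[F_0(x)+\sum_{i=1}^n\sigma_iF_i(x)\Big].
$$

The second is a consequence of Talagrand's inequality [3, Theorem 2.1].

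**Lemma 5.** *Let $Z,Z_1,\dots,Z_m$ be independent and identically distributed. Let $\mathcal G$ be a class of functions with values in $[0,M]$ and $\operatorname{Var}g(Z)\le V$. For $x>0$, with probability at least $1-e^{-x}$,*
$$
\sup_{g\in\mathcal G}\Big[\mathbb Eg(Z)-\frac1m\sum_ig(Z_i)\Big]\le4\,\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(Z_i)+\sqrt{\frac{2Vx}m}+\frac{4Mx}{3m}.
$$

The last is a reverse Chernoff bound.

**Lemma 6.** *Let $Z$ be binomial with parameters $m$ and $q\le1/2$. If $1\le t\le qm$, then $\Pr\{Z\le qm-\frac13\sqrt{qmt}\}\ge ce^{-t}$.*

*Proof.* Klein and Young [11] show that $\Pr\{Z\le(1-\alpha)qm\}\ge e^{-9\alpha^2qm}$ whenever $0<\alpha\le1/2$ and $\alpha^2qm\ge3$. If $qm\ge27$, take $\alpha^2=\max\{t,27\}/(9qm)$. Otherwise use $\Pr\{Z=0\}\ge e^{-54}$. ∎

## References

[1] A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

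[2] M.-F. Balcan, A. Blum and N. Srebro. Improved guarantees for learning via similarity functions. *COLT*, 2008.

[3] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics* 33, 2005.

[4] A. Bellet, A. Habrard and M. Sebban. Similarity learning for provably accurate sparse linear classification. *ICML*, 2012.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research* 2, 2002.

[6] O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[7] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176, 2020.

[8] A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.

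[9] Z.-C. Guo and Y. Ying. Guaranteed classification via regularized similarity learning. arXiv:1306.3108, 2013.

[10] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[11] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* 44, 2015.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[14] K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6, 1996.

[15] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4, 2003.

[16] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

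[17] M.-I. Nicolae, M. Sebban, A. Habrard, É. Gaussier and M.-R. Amini. Algorithmic robustness for learning via $(\epsilon,\gamma,\tau)$-good similarity functions. arXiv:1412.6452, 2014.

[18] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[19] N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

[20] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation* 15, 2003.
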